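# On the worst-case rate of a finite collection of sketches for the Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite block Gaussian Kaczmarz method of Rebrova and Needell draws its sketches from a stored collection of $N$ matrices of size $m\times s$. We ask what rate one such collection can guarantee for all matrices with $m$ rows at once, including matrices that depend on the collection.

The answer is governed by an effective block size $K=\min\{s,Ns/m\}$. For every spectrum, we give a rate that a Gaussian collection attains uniformly, and a corresponding limit that no collection can exceed. For systems with $n$ unknowns, the two bounds agree in their leading constants when $\max\{n,m/s\}\ll N\ll m$. In particular, $O(m/s)$ sketches give the uniform guarantee previously known for order $m^2\log m$ sketches. To retain the rate of independent sketches of width proportional to $s$, order $m$ sketches are necessary and sufficient.

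## 1. Introduction

This paper determines how fast the block Kaczmarz method can be guaranteed to converge when one stored collection of sketches has to serve every matrix. We first recall the method.

### 1.1. Sketched Kaczmarz algorithms

Let $Ax=b$ be a consistent system with solution $x_*$, where $A\in\mathbb R^{m\times n}$ has full column rank. Given a sketch $S\in\mathbb R^{m\times s}$, the sketch-and-project step of Gower and Richtárik [10] is
$$x_{t+1}=x_t+(S^TA)^\dagger S^T(b-Ax_t).\tag{1.1}$$
The block Gaussian Kaczmarz (BGK) method draws a new Gaussian $S$ at each step. Its *finite* version [12] draws $S$ uniformly, with replacement, from a collection $\mathcal S=(S_1,\dots,S_N)$.

Let $P_i=(S_i^TA)^\dagger S_i^TA$, the orthogonal projector with kernel $\ker S_i^TA$. The *rate* of $\mathcal S$ on $A$ is
$$\rho(\mathcal S,A)=\lambda_{\min}\Big(\frac1N\sum_{i=1}^NP_i\Big).$$
It is the largest $\rho$ such that $\mathbb E\|x_t-x_*\|^2\le(1-\rho)^t\|x_0-x_*\|^2$ for all $x_0$ and $t$ [4, 10]. If $x_0-x_*$ is a corresponding eigenvector, Jensen's inequality also gives $\mathbb E\|x_t-x_*\|^2\ge(1-\rho)^{2t}\|x_0-x_*\|^2$.

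### 1.2. Notations

Throughout, $m\ge3$, $2\le n\le m$ and $1\le s\le m$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n>0$, and
$$\lambda_j=\frac{\sigma_j^2}{\sigma_n^2},\qquad \kappa(A)=\frac{\sigma_1}{\sigma_n},\qquad r=\min\{n-1,N\},\qquad K=\min\Big\{s,\frac{Ns}{m}\Big\}.$$
A *Gaussian collection* has independent standard normal entries. The letters $c,C$ denote positive absolute constants.

### 1.3. Organization and Contribution

Section 2 reviews earlier work and states the results. Theorem 2.1 is a guarantee for Gaussian collections, and Theorem 2.2 is its converse for arbitrary collections. Theorem 2.4 compares them with independent sketching, and Theorem 2.5 treats other rules for selecting the next sketch. We know of no earlier result that determines the best uniform rate as a function of $N$. The proofs are in Section 3, and Section 4 evaluates the bounds on two models.

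## 2. Finite collections of sketches

Rebrova and Needell [12, Theorem 2.4] proved that a Gaussian collection of size of order $m^2\log m$ satisfies, with high probability,
$$\rho(\mathcal S,A)\ge\frac{s}{36m\kappa^2(A)},\tag{2.1}$$
and asked whether $O(m)$ sketches suffice. Their notion of a good collection [12, Definition 3.11] does not involve $A$. Their proof therefore gives (2.1) for **all matrices simultaneously**. This is the guarantee one needs if the collection is public, or if later systems are built from earlier outputs of the solver.

Later work obtained much better rates when the matrix is fixed before the sketches are drawn. Dereziński and Rebrova [4] showed that independent Gaussian sketches give a rate of order at least $s\sigma_n^2/\|A\|_F^2$ for $s\le n$, and that the rate is insensitive to order $s$ large singular values. Dereziński, Needell, Rebrova and Yang [3] retain rates of this kind for a regularized method with $\tilde O(m/s)$ stored blocks, after a random Hadamard transform. For related one-shot algorithms, Epperly and Webber [6] identify minimax sketches against an adversary who knows only their distribution.

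Guarantees for all inputs have been studied in other problems. Cherapanamjeri and Nelson [2] use a stored ensemble of sketches to estimate distances. Rank condensers [7] are collections that preserve the dimension of every small subspace, and robust versions are studied in [1]. These results do not give a convergence rate for (1.1).

We ask for the exact price of uniformity. Fix the singular values, and put
$$R(\mathcal S)=\inf\{\rho(\mathcal S,A):A\in\mathbb R^{m\times n}\text{ has singular values }\sigma_1,\dots,\sigma_n\},\qquad R^*=\sup_{\mathcal S}R(\mathcal S),$$
where the supremum is over all collections of $N$ real $m\times s$ matrices. *What is $R^*$, and does a Gaussian collection attain it?*

### 2.1. Main results

For $0\le\alpha\le1$, $\lambda\ge1$, real $k>0$ and an integer $1\le q\le n-1$, define
$$d(\alpha,\lambda)=\frac{\lambda\alpha^2}{\big(1+\sqrt{1+(\lambda-1)\alpha}\,\big)^2},\qquad
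\Phi_q(k)=\max_{0\le\alpha\le1}\Big\{\alpha-\frac1k\sum_{j=1}^qd(\alpha,\lambda_j)\Big\}.\tag{2.2}$$
Write $\Phi=\Phi_r$. This function is nondecreasing in $k$, which plays the role of a block size.

**Theorem 2.1 (Gaussian collections).** *Let $\tau>0$, and suppose that*
$$\sqrt L:=\frac{(\sqrt s-\sqrt{2\log s}-2)\sqrt N}{\sqrt m+\sqrt N+\tau}>\sqrt2 .$$
*With probability at least $1-e^{-\tau^2/2}$, a Gaussian collection satisfies*
$$\rho(\mathcal S,A)\ge\big(1-\sqrt{2/L}\,\big)\,\Phi(K_-),\qquad K_-=(\sqrt L-\sqrt2)^2,\tag{2.3}$$
*simultaneously for all $n$ and all $A\in\mathbb R^{m\times n}$ of full column rank.*

**Theorem 2.2 (Arbitrary collections).** *For every collection $\mathcal S$, every choice of singular values and every $1\le q\le n-1$, there is a matrix $A$ with those singular values such that*
$$\rho(\mathcal S,A)\le\Big(1+\frac qN\Big)\,\Phi_q\Big(\frac{(N+q)s}{m-2}\Big).\tag{2.4}$$

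Taking $\tau=m^{1/4}$ and $q=r$ gives the minimax rate. Note that the assumptions below force $s\to\infty$.

**Corollary 2.3 (Minimax rate).** *Suppose that $Ns/m\to\infty$, $N/m\to0$ and $n/N\to0$. There is a sequence $\varepsilon\to0$ such that, with probability tending to one, a Gaussian collection satisfies*
$$(1-\varepsilon)\,\Phi\Big((1-\varepsilon)\frac{Ns}m\Big)\le R(\mathcal S)\le R^*\le(1+\varepsilon)\,\Phi\Big((1+\varepsilon)\frac{Ns}m\Big)$$
*for all choices of singular values at once.*

Thus one Gaussian collection is asymptotically optimal for every spectrum, even against collections designed for that spectrum. No assumption is made on the condition number or the stable rank.

### 2.2. Comparison with independent sketches

The next result covers all dimensions and block sizes, at the price of absolute constants. Let $\rho_\ell$ be the rate of BGK with independent sketches of width $\ell$ on a matrix with singular values $\sigma_1,\dots,\sigma_r,\sigma_n$, and set $\rho_0=0$. When $N\ge n-1$, these are all the singular values of $A$.

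**Theorem 2.4 (Effective block size).** *Let $N\ge64m/s$. With probability at least $1-3e^{-m/2}$, a Gaussian collection satisfies, for all $n$ and all singular values,*
$$\tfrac14\,\rho_{\lfloor cK\rfloor}\le R(\mathcal S)\le R^*\le4\,\rho_{\lceil CK\rceil}\tag{2.5}$$
*and*
$$R(\mathcal S)\ge c\min\Big\{1,\ \frac{K\sigma_n^2}{\sum_{j\le\min\{n,N\}}\sigma_j^2}\Big\}\ge\frac{cs}{m\kappa^2(A)}.\tag{2.6}$$

So $O(m/s)$ sketches already give (2.1) up to a constant. This size is optimal: if $Ns<m$, all the $S_i^T$ have a common kernel vector, and $R(\mathcal S)=0$. With $O(m)$ sketches we have $K=s$, and the rate of independent sketches of width $\lfloor cs\rfloor$ holds for all matrices at once.

### 2.3. Remarks on other selection rules

The limitation to block size $Ns/m$ is not caused by uniform sampling. It also applies to cyclic, weighted and greedy selection.

**Theorem 2.5 (Arbitrary order).** *For every collection and every choice of singular values, there are a matrix $A$ with those singular values and an initial error $x_0-x_*\ne0$ with the following property. Every sequence of steps (1.1) with sketches from the collection needs at least*
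$$\frac1{6\,\Phi(88Ns/m)}$$
*steps to halve the norm of the error.*

## 3. Proofs of Main Results

We use two standard facts [8]. A $\beta$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\beta\tau$, in a given direction, with probability at most $e^{-\tau^2/2}$. Also, an $m\times N$ standard Gaussian matrix $H$ has $\mathbb E\|H\|\le\sqrt m+\sqrt N$.

Let $\mu=\mathbb E\|g\|$ for $g\sim N(0,I_s)$. Then $\mu\ge\sqrt{s-1}$, because $\operatorname{Var}\|g\|\le1$. Moreover $\mu\ge\sqrt{2s/\pi}$, because $\|g\|\ge\|g\|_1/\sqrt s$.

### 3.1. Proof of Theorem 2.1, convergence estimate via the nuclear norm

We need two auxiliary lemmas. The first explains the function $d$. Put
$$f(p,\lambda)=\frac{\lambda p}{1-p+\lambda p},\qquad0\le p\le1,\quad\lambda\ge1 .$$
This function is nondecreasing in each variable.

**Lemma 3.1.** *We have $d(\alpha,\lambda)=\max_{0\le p\le1}(\alpha-p)f(p,\lambda)$. The maximum is attained at*
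$$p(\alpha,\lambda)=\frac{\alpha}{1+\sqrt{1+(\lambda-1)\alpha}}\le\frac\alpha2 .$$
*Moreover, $d$ is nondecreasing in $\lambda$, and $d(\alpha,\lambda)\le\min\{\alpha f(\alpha,\lambda),\lambda\alpha^2/4\}$.*

*Proof.* The derivative in $p$ has the sign of $\alpha-2p-(\lambda-1)p^2$, whose nonnegative root is $p(\alpha,\lambda)$. At this root, $\alpha-p=p(1-p+\lambda p)$, so the maximum equals $\lambda p^2$. The remaining claims follow from $p\le\alpha/2$ and the monotonicity of $f$. ∎

For the second lemma we use Gordon's inequality [9, Theorem 1.4]. Let $X_{u,v}$ and $Y_{u,v}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that
$$\mathbb E(X_{u,v}-X_{u',v'})^2\ge\mathbb E(Y_{u,v}-Y_{u',v'})^2,$$
with equality when $u=u'$. Then $\mathbb E\min_u\max_vX_{u,v}\le\mathbb E\min_u\max_vY_{u,v}$.

Below, $z_i$ denotes the $i$-th column of a matrix $Z$.

**Lemma 3.2.** *Let $\mathcal T\subset\mathbb R^{m\times N}$ be nonempty and compact. Let $g_1,\dots,g_N\in\mathbb R^s$ and $H\in\mathbb R^{m\times N}$ be independent and standard Gaussian. With probability at least $1-e^{-\tau^2/2}$, a Gaussian collection satisfies*
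$$\min_{Z\in\mathcal T}\sum_i\|S_i^Tz_i\|\ge\mathbb E\min_{Z\in\mathcal T}\Big(\sum_i\|g_i\|\|z_i\|+\langle H,Z\rangle\Big)-\tau\max_{Z\in\mathcal T}\|Z\|_F .$$

*Proof.* For unit vectors $y_1,\dots,y_N\in\mathbb R^s$, set
$$Y_{Z,y}=\sum_i\langle S_i^Tz_i,y_i\rangle,\qquad X_{Z,y}=\sum_i\|z_i\|\langle g_i,y_i\rangle+\langle H,Z\rangle .$$
The mean squared increment of $X$ minus that of $Y$ equals
$$\sum_i\Big[(\|z_i\|-\|z_i'\|)^2+2\big(\|z_i\|\|z_i'\|-\langle z_i,z_i'\rangle\big)\big(1-\langle y_i,y_i'\rangle\big)\Big].$$
This is nonnegative and vanishes when $Z=Z'$, so Gordon's inequality bounds the mean of the left side of the lemma. That left side is a Lipschitz function of the entries of $\mathcal S$ with constant $\max_{\mathcal T}\|Z\|_F$. Concentration finishes the proof. ∎

The following property replaces the good collections of [12]. It says that vectors chosen from the $N$ kernels cannot all lie close to a subspace of dimension much smaller than $L$.

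**Definition 3.3 (Spread collection).** A collection is *$L$-spread* if
$$\|Z\|_*\ge\sqrt{L/N}\,\sum_i\|z_i\|\qquad\text{whenever }S_i^Tz_i=0\text{ for all }i.$$

This is a relative of the null space properties of low-rank recovery, and the use of Gordon's inequality to verify such properties is standard [11]. Sketching each column separately is the measurement model of [14].

**Proposition 3.4.** *With $L$ as in Theorem 2.1, a Gaussian collection is $L$-spread with probability at least $1-e^{-\tau^2/2}$.*

*Proof.* The assumption implies $s>4$ and $L\le s$. Put
$$\omega=\sqrt{L/N},\qquad\mathcal T=\Big\{Z:\sum_i\|z_i\|=1,\ \|Z\|_*\le\omega\Big\}.$$
By homogeneity, it suffices to show that $\sum_i\|S_i^Tz_i\|>0$ on $\mathcal T$. We may assume that $\mathcal T$ is nonempty.

Let $a=\mu-\sqrt{2\log s}$. On $\mathcal T$ we have $\|Z\|_F\le\omega$, and hence
$$\sum_i\|g_i\|\|z_i\|+\langle H,Z\rangle\ge a-\omega\Big(\sum_i(a-\|g_i\|)_+^2\Big)^{1/2}-\omega\|H\| .$$
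By concentration,
$$\mathbb E(a-\|g_i\|)_+^2\le\int_0^\infty2u\,e^{-(u+\sqrt{2\log s})^2/2}\,du\le\frac2s .$$
The middle term therefore has mean at most $\sqrt{2L/s}\le\sqrt2$. Lemma 3.2 gives, with the stated probability,
$$\min_{\mathcal T}\sum_i\|S_i^Tz_i\|\ge a-\sqrt2-\omega(\sqrt m+\sqrt N+\tau)=\mu-\sqrt s+2-\sqrt2>0 .$$
The last inequality uses $\mu\ge\sqrt{s-1}>\sqrt s-0.3$. ∎

The main step is deterministic. We apply the spread property to the residuals left by the $N$ possible steps from one point, giving more weight to the steps that make less progress.

**Proposition 3.5.** *If $\mathcal S$ is $L$-spread with $L>2$, then (2.3) holds for every $A$ of full column rank.*

*Proof.* Scale $A$ so that $\sigma_n=1$. Fix a unit vector $x$ and $\alpha\in(0,1]$, and put
$$p_i=\|P_ix\|^2,\qquad b_i=(\alpha-p_i)_+,\qquad B=\sum_ib_i,\qquad D=\sum_{j\le r}d(\alpha,\lambda_j).$$
We claim that
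$$\sqrt{LB/N}\le\sqrt{2\alpha}+\sqrt D .\tag{3.1}$$
We may assume $B>0$. In the proof of the claim, $i$ ranges over the indices with $b_i>0$, and the other columns of $Z$ are zero.

The unit vector $y_i=(I-P_i)x/\sqrt{1-p_i}$ satisfies
$$S_i^TAy_i=0,\qquad y_i=\sqrt{1-p_i}\,x+w_i,\qquad w_i\perp x,\qquad\|w_i\|^2=p_i .$$
Let $\nu_i=\|Ay_i\|^2$ and $A_0=(A^TA-I)^{1/2}$. Define $\hat A:\mathbb R^n\to\mathbb R^{2n}$ by $\hat Ay=(y,A_0y)$, and let $Z$ have columns $b_i\hat Ay_i/\sqrt{\nu_i}$. Since $\hat A^T\hat A=A^TA$, replacing $\hat A$ by $A$ does not change $Z^TZ$. The spread property thus gives
$$\|Z\|_*\ge\sqrt{L/N}\,B.\tag{3.2}$$

Let $Q$ be the orthogonal projector onto the orthogonal complement of $(x,0)$ and $(0,A_0x)$. As $I-Q$ has rank at most two,
$$\|(I-Q)Z\|_*\le\sqrt2\,\|Z\|_F\le\sqrt{2\alpha B}.\tag{3.3}$$

To bound $QZ$, choose an $r$-dimensional subspace $W\subset x^\perp$ containing all the $w_i$. We have $Q\hat Ax=0$. For $w\in W$, the first block of $Q\hat Aw$ is $w$, so
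$$\|w\|^2\le\|Q\hat Aw\|^2\le\|Aw\|^2 .$$
By the Courant–Fischer theorem, the form $\|Q\hat Aw\|^2$ on $W$ has eigenvalues $\lambda_1'\ge\dots\ge\lambda_r'$ with $1\le\lambda_j'\le\lambda_j$. Let $\xi_j$ be its orthonormal eigenvectors, and write $w_{ij}=\langle w_i,\xi_j\rangle$. The component of $\hat Ay_i$ along $(x,0)$ is $\sqrt{1-p_i}$. Therefore
$$\nu_i\ge1-p_i+\sum_j\lambda_j'w_{ij}^2 .$$

Set $d_j=d(\alpha,\lambda_j')>0$. By Lemma 3.1, $\sum_jd_j\le D$, and for $p_i>0$,
$$\frac{b_i\lambda_j'}{d_j}\le\frac{1-p_i}{p_i}+\lambda_j' .$$
Multiplying by $w_{ij}^2$ and summing over $j$ gives
$$b_i\sum_j\frac{\lambda_j'w_{ij}^2}{d_j}\le\nu_i .\tag{3.4}$$
This also holds when $p_i=0$, since then $w_i=0$.

In the orthonormal system $Q\hat A\xi_j/\sqrt{\lambda_j'}$, the matrix $QZ$ has $(j,i)$ entry $b_i\sqrt{\lambda_j'}\,w_{ij}/\sqrt{\nu_i}$. The nuclear norm is at most the sum of the row norms. By Cauchy–Schwarz and (3.4),
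$$\|QZ\|_*\le\Big(\sum_jd_j\Big)^{1/2}\Big(\sum_{i,j}\frac{b_i^2\lambda_j'w_{ij}^2}{d_j\nu_i}\Big)^{1/2}\le\sqrt{DB}.$$
Together with (3.2) and (3.3), this proves (3.1).

Now let $\theta=\sqrt{2/L}<1$. Squaring (3.1) and using $(u+v)^2\le u^2/\theta+v^2/(1-\theta)$, we get
$$\frac BN\le\theta\alpha+\frac{D}{(1-\theta)L}.$$
Since $p_i\ge\alpha-b_i$ for all $N$ indices,
$$\frac1N\sum_{i=1}^Np_i\ge\alpha-\frac BN\ge(1-\theta)\Big(\alpha-\frac{D}{(1-\theta)^2L}\Big).$$
Here $(1-\theta)^2L=K_-$. Maximizing over $\alpha$ and minimizing over $x$ gives (2.3). ∎

**Proof of Theorem 2.1.** The event in Proposition 3.4 does not depend on $A$. On that event, apply Proposition 3.5. ∎

### 3.2. Proof of Theorem 2.2, construction of a hard matrix

We divide the sketches into groups and use one singular value of $A$ against each group.

**Lemma 3.6.** *Let $I_1,\dots,I_q$ be disjoint subsets of $\{1,\dots,N\}$, where $q\le n-1$. Let $\Pi_j$ be the orthogonal projector onto the span of the columns of all $S_i$ with $i\in I_j$. Let $u\in\mathbb R^m$ be a unit vector with $\|\Pi_ju\|<1$ for all $j$, and put*
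$$\eta_j=\frac{\|\Pi_ju\|^2}{1-\|\Pi_ju\|^2}.$$
*Then there is a matrix $A$ with singular values $\sigma_1,\dots,\sigma_n$ such that the last coordinate vector $e_n$ satisfies*
$$\|P_ie_n\|^2\le\frac{\eta_j}{\eta_j+\lambda_j}\qquad\text{for all }j\le q\text{ and }i\in I_j .$$

*Proof.* Write
$$\frac{(I-\Pi_j)u}{\|(I-\Pi_j)u\|^2}=u+v_j .$$
Then $v_j\perp u$ and $\|v_j\|^2=\eta_j$. Also $S_i^T(u+v_j)=0$ for $i\in I_j$.

By Gram–Schmidt, there are orthonormal vectors $u_1,\dots,u_{n-1}\perp u$ with $v_j\in\operatorname{span}(u_1,\dots,u_j)$ for $j\le q$. Take
$$A=[\sigma_1u_1,\ \dots,\ \sigma_{n-1}u_{n-1},\ \sigma_nu].$$
We have $\sigma_nv_j=Ay_j$ for some $y_j\perp e_n$ with $\|y_j\|^2\le\eta_j/\lambda_j$. Hence $e_n+y_j\in\ker P_i$ for $i\in I_j$. Since $\|P_ie_n\|$ is the distance from $e_n$ to $\ker P_i$,
$$\|P_ie_n\|^2\le\frac{\|y_j\|^2}{1+\|y_j\|^2}\le\frac{\eta_j}{\eta_j+\lambda_j}.\qquad∎$$

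**Proof of Theorem 2.2.** Put $h=s/(m-2)$ and $k=(N+q)h$. For $\alpha\in[0,1]$ and $j\le q$, let
$$p_j=p(\alpha,\lambda_j),\qquad f_j=f(p_j,\lambda_j)<1 .$$
The sum $\sum_jf_j$ is continuous in $\alpha$ and vanishes at $\alpha=0$. Choose $\alpha$ so that this sum equals $k$. If that is impossible, take $\alpha=1$, in which case the sum is less than $k$. In both cases, Lemma 3.1 gives
$$\sum_jf_jp_j+\Big(k-\sum_jf_j\Big)=\alpha k-\sum_j(\alpha-p_j)f_j\le k\,\Phi_q(k).\tag{3.5}$$

Choose disjoint sets $I_j$ with $|I_j|\le\lfloor f_j/h\rfloor$ that cover as many indices as possible. The number of uncovered indices is at most
$$N+q-\sum_j\frac{f_j}h=\frac1h\Big(k-\sum_jf_j\Big).$$

The rank $m_j$ of $\Pi_j$ satisfies $m_j\le s|I_j|\le(m-2)f_j<m-2$. Let $u$ be uniform on the unit sphere. Then $\eta_j$ is a ratio of independent chi-squared variables with $m_j$ and $m-m_j$ degrees of freedom, so
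$$\mathbb E\eta_j=\frac{m_j}{m-m_j-2}\le\frac{f_j}{1-f_j}=\frac{\lambda_jp_j}{1-p_j}.$$
By concavity, $\mathbb E[\eta_j/(\eta_j+\lambda_j)]\le p_j$. Thus some admissible $u$ satisfies
$$\sum_j|I_j|\frac{\eta_j}{\eta_j+\lambda_j}\le\frac1h\sum_jf_jp_j .$$
Take the matrix of Lemma 3.6 for this $u$, and bound $\|P_ie_n\|^2$ by $1$ for the uncovered indices. By (3.5),
$$N\rho(\mathcal S,A)\le\sum_i\|P_ie_n\|^2\le\frac kh\,\Phi_q(k)=(N+q)\,\Phi_q(k).\qquad∎$$

### 3.3. Proof of Theorem 2.4, comparison with independent sketches

For $0<k<r$, let $\varphi(k)\in(0,1)$ be the solution of
$$\sum_{j\le r}f(\varphi(k),\lambda_j)=k .$$
For $k\ge r$, set $\varphi(k)=1$. The function $\varphi$ is nondecreasing. Its defining equation is a form of the one used for expected projections in [5].

**Lemma 3.7.** *For $k>0$ and integers $\ell\ge1$:*

*(a) $\Phi(2k)\ge\varphi(k)/2$ and $\Phi(k)\ge\min\{1/2,\ k/\sum_{j\le r}\lambda_j\}$;*

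*(b) $\rho_\ell\le\varphi(2\ell+1)$;*

*(c) $\rho_\ell\ge\Phi(\ell/2)/2$ if $\ell\ge\ell_0$, where $\ell_0$ is an absolute constant.*

*Proof.* (a) For the first bound, take $\alpha=\varphi(k)$ in (2.2) and use $d(\alpha,\lambda)\le\alpha f(\alpha,\lambda)$. For the second, use $d(\alpha,\lambda)\le\lambda\alpha^2/4$ and take $\alpha=\min\{1,2k/\sum_{j\le r}\lambda_j\}$.

(b) We may assume $2\ell+1<r$. Put $\alpha=\varphi(2\ell+1)$, $\gamma=\alpha/(1-\alpha)$ and $a_j=f(\alpha,\lambda_j)\le\gamma\lambda_j$.

After scaling and an orthogonal change of coordinates, the sketched matrix has columns $\sqrt{\lambda_1}g_1,\dots,\sqrt{\lambda_r}g_r,g$, with independent standard Gaussian vectors in $\mathbb R^\ell$. By the Sherman–Morrison formula, the last diagonal entry of the projector onto its row space is $X/(1+X)$, where
$$X=g^T\Big(\sum_j\lambda_jg_jg_j^T\Big)^{-1}g .$$
Consequently,
$$\mathbb EX\le\gamma\,\mathbb E\operatorname{tr}\Big(\sum_ja_jg_jg_j^T\Big)^{-1}.$$
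The trace is convex in $(a_j)$. The vector $(a_j)$ is a convex combination of $0/1$ vectors with exactly $2\ell+1$ ones. For each such vector, the inverse Wishart mean gives the expected trace $\ell/((2\ell+1)-\ell-1)=1$. Hence $\mathbb EX\le\gamma$, and Jensen's inequality gives $\rho_\ell\le\gamma/(1+\gamma)=\alpha$.

(c) Fix a matrix with the singular values defining $\rho_\ell$ and with at least $\max\{3,\ell\}$ rows. Apply Theorem 2.1 to $N'$ sketches of width $\ell$, with $\tau=(N')^{1/4}$, and let $N'\to\infty$. The rate tends to $\rho_\ell$ by the law of large numbers, while $\sqrt L\to\sqrt\ell-\sqrt{2\log\ell}-2$. For large $\ell$, the limiting values satisfy $K_->\ell/2$ and $1-\sqrt{2/L}>1/2$. ∎

The next lemma handles bounded $K$.

**Lemma 3.8.** *Let $N\ge64m/s$. With probability at least $1-2e^{-m/2}$, a Gaussian collection satisfies, for all $A$ of full column rank,*
$$\rho(\mathcal S,A)\ge\frac{\sigma_n^2}{16\sum_{j\le\min\{n,N\}}\sigma_j^2}.$$

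*Proof.* With probability at least $1-e^{-m/2}$,
$$\|[S_1,\dots,S_N]\|\le\sqrt{Ns}+2\sqrt m\le2\sqrt{Ns}.$$
Apply Lemma 3.2 to $\mathcal T=\{[z,\dots,z]:\|z\|=1\}$ with $\tau=\sqrt m$. With probability at least $1-e^{-m/2}$, every unit vector $z$ satisfies
$$\sum_i\|S_i^Tz\|\ge N\mu-2\sqrt{Nm}\ge\tfrac12N\sqrt s .$$
Assume that both events occur.

Choose unit vectors $c_i$ with $\|A^TS_ic_i\|=\|S_i^TA\|$. The matrix $Y=[S_1c_1,\dots,S_Nc_N]$ has rank at most $N$ and norm at most $2\sqrt{Ns}$. Therefore
$$\sum_i\|S_i^TA\|^2=\|A^TY\|_F^2\le4Ns\sum_{j\le\min\{n,N\}}\sigma_j^2 .$$
For a unit vector $x$ we have $\|S_i^TAx\|\le\|S_i^TA\|\|P_ix\|$. By Cauchy–Schwarz,
$$\tfrac14N^2s\,\sigma_n^2\le\Big(\sum_i\|S_i^TAx\|\Big)^2\le\sum_i\|S_i^TA\|^2\,\sum_i\|P_ix\|^2 .$$
The last two displays give the claim. ∎

**Proof of Theorem 2.4.** Note that $K\ge1$. Suppose first that $K\ge K_0$, a large absolute constant. Then $s\ge K_0$, and with $\tau=\sqrt m$ we have $L\ge K/36\ge8$. Theorem 2.1 and Lemma 3.7(a) give
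$$R(\mathcal S)\ge\tfrac12\Phi(K/144)\ge\tfrac14\varphi(K/288).$$
The lower bound in (2.5) now follows from Lemma 3.7(b), and the first inequality in (2.6) follows from Lemma 3.7(a).

If $K<K_0$, then $\lfloor cK\rfloor=0$ for small $c$, and Lemma 3.8 gives the first inequality in (2.6). The second inequality in (2.6) always holds, because $K/\min\{n,N\}\ge s/m$.

It remains to bound $R^*$. Let $\ell=\lceil CK\rceil$ with $C=\max\{12,\ell_0\}$. If $N\le m$, then $(N+r)s/(m-2)\le6K$. Theorem 2.2 with $q=r$ and Lemma 3.7(c) give
$$R^*\le2\Phi(6K)\le4\rho_\ell .$$
If $N>m$, then $K=s$ and $r=n-1$. For a Haar orthogonal matrix $U$, the range of each $U^TS_i$ is a uniformly random subspace of dimension at most $s$. By concavity of $\lambda_{\min}$, every collection satisfies
$$R(\mathcal S)\le\mathbb E_U\,\rho(\mathcal S,UA)\le\rho_s\le\rho_\ell.\qquad∎$$

### 3.4. Proof of Theorem 2.5, arbitrary order of the sketches

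We use Royen's Gaussian correlation inequality [13]: the standard Gaussian measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

**Proposition 3.9.** *Let $k=22(N+r)s/m$. For every collection there is a matrix $A$ with the prescribed singular values such that $\|P_ie_n\|^2\le\varphi(k)$ for all $i$.*

*Proof.* We may assume $k<r$. Put $h=22s/m$ and $f_j=f(\varphi(k),\lambda_j)<1$. Since $\sum_{j\le r}\lfloor f_j/h\rfloor\ge N$, we can partition all indices into sets $I_1,\dots,I_r$ with $|I_j|\le f_j/h$. Let $m_j$ be the rank of $\Pi_j$, and let $g\sim N(0,I_m)$.

By Markov's inequality, each event $\|\Pi_jg\|^2\le2m_j$ has probability at least $1/2$. By the correlation inequality, they hold together with probability at least $2^{-r}>2^{-m}$. On the other hand, the Chernoff bound gives
$$\mathbb P(\|g\|^2\le m/11)\le(e/11)^{m/2}<2^{-m}.$$
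Hence some unit vector $u$ satisfies $\|\Pi_ju\|^2\le22m_j/m\le f_j$ for all $j$. For this $u$,
$$\eta_j\le\frac{f_j}{1-f_j}=\frac{\lambda_j\varphi(k)}{1-\varphi(k)},$$
and Lemma 3.6 gives the claim. ∎

**Proof of Theorem 2.5.** Take the matrix of Proposition 3.9. Let $\delta_t=x_t-x_*$ with $\delta_0=e_n$, and let $i_t$ be the sketch used at step $t$. Since $\|P_{i_t}\delta_t\|^2=\|\delta_t\|^2-\|\delta_{t+1}\|^2$, Cauchy–Schwarz gives
$$1-\|\delta_T\|\le\langle e_n,\delta_0-\delta_T\rangle=\sum_{t<T}\langle P_{i_t}e_n,P_{i_t}\delta_t\rangle\le\sqrt{T\varphi(k)\,(1-\|\delta_T\|^2)}.$$
If $\|\delta_T\|\le1/2$, this forces $T\varphi(k)\ge1/3$. Finally, Lemma 3.7(a) gives $\varphi(k)\le2\Phi(2k)\le2\Phi(88Ns/m)$. ∎

## 4. Examples

### 4.1. Matrices with orthonormal columns

Here $d(\alpha,1)=\alpha^2/4$, so
$$\Phi(k)=\begin{cases}k/r,&k\le r/2,\\[2pt]1-r/(4k),&k\ge r/2.\end{cases}$$
In the regime of Corollary 2.3, with $s\le n$, the minimax rate is $(1+o(1))\,Ns/(mn)$. Independent sketches have rate $s/n$.

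For $64m/s\le N<n$, Theorems 2.2 and 2.4 give $cs/m\le R^*\le4s/(m-2)$. In this range no collection improves on the order of (2.1).

*Thus, even for perfectly conditioned systems, a collection with $\max\{n,m/s\}\ll N\ll m$ loses a factor $m/N$ in the worst case.*

### 4.2. Matrices with large outlying singular values

Let $\sigma_1,\dots,\sigma_q\to\infty$, with $q\le r$ and the other singular values fixed.

If $k=(N+q)s/(m-2)$ is less than $q$, then $R^*\to0$. Indeed, $d(\alpha,\lambda)\to\alpha$ uniformly as $\lambda\to\infty$, so $\Phi_q(k)\to0$ in Theorem 2.2.

If $q<K_-$, we use $d\le\alpha$ for the outliers and $d\le\lambda\alpha^2/4$ for the rest. This gives
$$\Phi(K_-)\ge\max_{0\le\alpha\le1}\Big\{\alpha\Big(1-\frac q{K_-}\Big)-\frac{\alpha^2}{4K_-}\sum_{q<j\le r}\lambda_j\Big\}>0,$$
independently of the outliers. When $m/s\ll N\ll m$ and $s\ll m$, both thresholds on $q$ are $(1+o(1))Ns/m$. This conclusion does not require $n\ll N$.

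*Thus each large singular value that a uniform guarantee ignores costs asymptotically $m/s$ stored sketches. This agrees with the dimension count for rank condensers [7].*

## 5. Conclusions and future directions

When one collection has to serve every matrix, $N\le m$ sketches of width $s$ behave, up to absolute constants, like independent sketches of width $Ns/m$. The function (2.2) gives the minimax rate, and Gaussian collections attain it.

Our leading constants are sharp for every spectrum only in the regime of Corollary 2.3. When $n$ is comparable to $N$ or larger, rounding the group sizes costs up to a factor two in both the argument and the value of $\Phi$. When $N$ is comparable to $m$, we determine the effective block size only up to a constant, and we do not know whether Gaussian collections attain the best constant. It would also be useful to find explicit spread collections that can be applied quickly. Proposition 3.5 would apply to them without change.
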